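\documentclass[twoside]{article}
\usepackage{amsmath, amsthm, amssymb, fullpage}
\title{How Much Can One Swap Change a Clustering?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}

\begin{document}
\maketitle

\begin{abstract}
A clustering should not depend heavily on small errors in the data. Ackerman and Moore showed that this requirement conflicts with two basic axioms, the three-body rule and replication invariance, even if any fraction of the pairs below two-thirds may change.

We prove their theorem by swapping two out of three points. A single swap covers multiplicative, additive and Euclidean perturbations, and only the three-body rule is needed.

We also settle the theorem's final clause, on arbitrarily large data, whose original proof contains a counting error. The clause is true as stated, but only because replication invariance contradicts itself on tied data. When ties are exempted from that axiom, the best constant for large data is exactly one-half, and it is attained by swapping two out of four points.
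\end{abstract}

\section{Introduction}

Dissimilarities are rarely known exactly, so users would like a clustering method whose output changes little when its input is slightly perturbed. The main theorem of Ackerman and Moore~\cite[Theorem 1]{AM} says that no reasonable method offers this guarantee. If a clustering function obeys the three-body rule and is replication invariant, then some arbitrarily small perturbation changes the status (in-cluster or between-cluster) of at least two-thirds of all pairs. The theorem closes by asserting the same for arbitrarily large data.

The original proof invokes both axioms and gives one construction for multiplicative perturbations and a second for additive ones. Euclidean data is treated separately in an appendix. One observation replaces all three arguments: \emph{when two points play almost the same role in a data set, swapping them is a small perturbation in every sense.} If the output follows the swap, then the clustering changes. On three points, the three-body rule alone makes it follow.

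Large data calls for more care. The original proof takes $r$ copies of each of three points and states that the fraction of changed pairs is still $2/3$. In fact it is $4r/(9r-3)$, which is $8/15$ for $r=2$ and tends to $4/9$.

Swapping resolves this issue too, because replication invariance by itself forces the output to follow any permutation of the points. On an equilateral triangle that is impossible, so the final clause holds, although vacuously. If the axiom is imposed only on data without ties, then the clause becomes false for $2/3$. We prove it for $1/2$, and show that no larger constant is possible.

\subsection{Previous work}

The axiomatic study of clustering includes the early work of Wright~\cite{Wright}, from which the two axioms were adapted, and Kleinberg's impossibility theorem~\cite{Kleinberg}. Stability under perturbations was studied as a route to efficient algorithms by Bilu and Linial~\cite{BL} and by Awasthi, Blum and Sheffet~\cite{ABS}.

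The closest work is that of Ackerman and Moore~\cite{AM}, whose proof is the only earlier one we know. All comparisons refer to its arXiv version. The use of a near tie among three points is their idea, as is enlarging an example by replication, and our proof of Theorem~\ref{main} is a shortened and corrected form of their argument.

Independence from the names of points is a standard property, called isomorphism invariance~\cite{ABL}. Its conflict with symmetric inputs is familiar from social choice~\cite{Moulin}. To our knowledge, its derivation from replication invariance and the optimal constant $1/2$ are new. None of our proofs relies on an outside result.

\section{Definitions and notation}

We use the framework of~\cite{AM}. A \emph{data set} $(X,d)$ consists of a finite set $X$ of $n$ points and a symmetric \emph{dissimilarity function} $d:X\times X\to[0,\infty)$ that vanishes on the diagonal. A \emph{$k$-clustering} partitions $X$ into $k$ nonempty clusters.

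Two clusterings $C$ and $C'$ of $X$ \emph{disagree} on a pair of points if exactly one of them puts the pair in a common cluster. Their \emph{Hamming distance} $\Delta(C,C')$ is the fraction of the $\binom n2$ pairs on which they disagree.

\begin{definition}[Clustering function]
A \emph{clustering function} $\F$ assigns a $k$-clustering $\F(X,d,k)$ of $X$ to every data set $(X,d)$ and every $1\le k\le |X|$.
\end{definition}

\section{Perturbation robustness on all data}

We first recall the requirement that is to be ruled out. Throughout the paper, $\alpha>1$ and $\epsilon>0$ are arbitrary, and
\[
t=\min(\alpha-1,\epsilon)>0 .
\]

\begin{definition}[Perturbations]
A dissimilarity function $d'$ is an \emph{$\alpha$-multiplicative perturbation} of $d$ if $d/\alpha\le d'\le\alpha d$ on every pair. It is an \emph{$\epsilon$-additive perturbation} of $d$ if $|d'-d|\le\epsilon$ on every pair.
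\end{definition}

In particular, moving dissimilarities within the interval $[1,1+t]$ is a perturbation of both kinds.

\begin{definition}[Perturbation robustness]
A clustering function $\F$ is \emph{$(\alpha,\delta)$-multiplicative perturbation robust} if
\[
\Delta(\F(X,d,k),\F(X,d',k))<\delta
\]
for all $(X,d)$, all $k$, and all $\alpha$-multiplicative perturbations $d'$ of $d$. It is \emph{$(\epsilon,\delta)$-additive perturbation robust} if this holds for all $\epsilon$-additive perturbations.
\end{definition}

\subsection{Impossibility theorem by a single swap}

The two axioms are as follows.

\begin{definition}[Three-body rule]
If $|X|=3$ and one pair is strictly closer than the other two, then that pair is a cluster of $\F(X,d,2)$.
\end{definition}

A \emph{replica} of $x$ is a new element with the same dissimilarity as $x$ to every point. An \emph{$r$-fold replication} of a data set adds $r-1$ replicas of each point.

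\begin{definition}[Replication invariance]\label{rep}
The function $\F$ is \emph{replication invariant on $(X,d)$} if, for all $r\ge1$ and $k\le|X|$, its $k$-clustering of any $r$-fold replication is $\F(X,d,k)$ with each replica added to the cluster of its original. It is \emph{replication invariant} if this holds on all data sets.
\end{definition}

The first sentence below contains both numbered assertions of~\cite[Theorem 1]{AM}, with one hypothesis removed. The second is what replicating three points yields on large data.

\begin{theorem}\label{main}
For $\delta\le 2/3$, a clustering function that obeys the three-body rule is neither $(\alpha,\delta)$-multiplicative nor $(\epsilon,\delta)$-additive perturbation robust, even on the real line. If it is also replication invariant, then for every $r\ge 1$ both properties fail on $3r$ points whenever $\delta\le 4r/(9r-3)$.
\end{theorem}

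\begin{proof}
Place $a,b,c$ at $0,\,1,\,2+t$, and then swap $a$ with $c$. This only exchanges the distances $1$ and $1+t$, so it is a perturbation of both kinds. By the three-body rule, the output changes from $\{\{a,b\},\{c\}\}$ to $\{\{a\},\{b,c\}\}$. These disagree on two of the three pairs.

After $r$-fold replication the swap is still a perturbation of both kinds, and replication invariance turns the two disagreements into $2r^2$. The Hamming distance is then $2r^2/\binom{3r}{2}=4r/(9r-3)$.
\end{proof}

\section{Perturbation robustness on large data}

We turn to the strongest reading of the final clause of~\cite[Theorem 1]{AM}, in which $\delta$ stays at $2/3$ while the data grows. Say that $\F$ is robust \emph{on large data} if, for some $N$, it meets the robustness condition on all data sets with at least $N$ points.

For a permutation $\pi$ of $X$, define $d^\pi$ by $d^\pi(\pi x,\pi y)=d(x,y)$. A clustering function is not told which points are replicas, and this has the following consequence.

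\begin{lemma}\label{follow}
If $\F$ is replication invariant on all isometric copies of $(X,d)$, then $\F(X,d^\pi,k)=\pi\F(X,d,k)$.
\end{lemma}

\begin{proof}
Give each $x$ a replica $x'$, and let $(X',e)$ be the data set formed by the replicas. The union is a $2$-fold replication of both $(X,d)$ and $(X',e)$. Hence $x,y$ share a cluster of $\F(X,d,k)$ exactly when $x',y'$ share a cluster of $\F(X',e,k)$. Repeat this for $(X,d^\pi)$, with $x'$ as the replica of $\pi x$. The replicas again form $(X',e)$, so the same condition decides whether $\pi x,\pi y$ share a cluster of $\F(X,d^\pi,k)$.
\end{proof}

\subsection{Impossibility theorem with ties}

The next statement completes the proof of the theorem of Ackerman and Moore as it is printed.

\begin{theorem}\label{literal}
No clustering function is replication invariant on all data sets. In particular, for $\delta\le2/3$, no replication invariant function is $(\alpha,\delta)$-multiplicative or $(\epsilon,\delta)$-additive perturbation robust on large data.
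\end{theorem}

\begin{proof}
Let $\pi$ rotate the vertices of an equilateral triangle. Then $d^\pi=d$, so by Lemma~\ref{follow} the rotation preserves $\F(X,d,2)$. But it moves the singleton cluster.
\end{proof}

\subsection{Impossibility theorem without ties}

Theorem~\ref{literal} reveals a defect in the axiom, which leaves an algorithm no way to break ties. Call a data set \emph{tie-free} if its $\binom n2$ dissimilarities are positive and distinct. It is natural to require replication invariance only on tie-free data sets. Single linkage meets this weaker requirement, and the proof of Theorem~\ref{main} uses nothing more.

Adding a fourth point now raises the large-data constant from $4/9$ to $1/2$, and makes the three-body rule unnecessary. We use a standard count (see, e.g., \cite[Lemma 1]{AL}). If $s$ points change sides in a $2$-clustering $C$, giving $C'$, then the disagreements are the pairs that contain exactly one of them. Thus
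\begin{equation}\label{count}
\Delta(C,C')=\frac{s(n-s)}{\binom n2}\le\frac{n}{2(n-1)},\qquad\text{with equality when } s=n/2 .
\end{equation}

\begin{theorem}\label{half}
Let $\F$ be replication invariant on tie-free data. For every positive multiple $n$ of $4$, there are a data set on $n$ points and a perturbation of both kinds that changes the output of $\F$ by $\frac{n}{2(n-1)}$. So for $\delta\le1/2$, the function $\F$ is not robust on large data in either sense.
\end{theorem}

\begin{proof}
Take four points with six distinct dissimilarities in $[1,1+t]$, such as the vertices of a slightly irregular tetrahedron. Let $\pi$ swap two points that $\F(X,d,2)$ separates. All six values stay in $[1,1+t]$, so $d^\pi$ is a perturbation of both kinds, and it remains one after $(n/4)$-fold replication. By Lemma~\ref{follow} and replication invariance, exactly the two swapped points and their replicas change sides. Apply~\eqref{count} with $s=n/2$.
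\end{proof}

For $n=4$ the distance is again $2/3$, so either axiom alone gives the original impossibility. On large data, however, the two together cannot improve on Theorem~\ref{half}.

\begin{theorem}\label{sharp}
There is a clustering function $\G$ that obeys the three-body rule, is replication invariant on tie-free data, and satisfies
\[
\Delta(\G(X,d,k),\G(X,d',k))\le\frac{n}{2(n-1)}
\]
for all $X$ with $n\ge2$ points, all $k$, and all dissimilarity functions $d,d'$ on $X$.
\end{theorem}

Thus $\G$ is robust on large data, in both senses, for every $\delta>1/2$. For $\delta=2/3$ it is robust on all data sets with at least five points. The construction plays no part in the impossibility proofs and is given in the appendix.

\section{Conclusions}

The impossibility of perturbation robust clustering follows from one axiom and one swap. The three-body rule makes the output follow a swap among three points, and replication invariance makes it follow a swap among four. Once the axioms allow ties to be broken, the constant $2/3$ is a feature of these very small data sets. The fraction of pairs that can be forced to change on arbitrarily large data tends to exactly one-half.

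\part*{Appendix}
\section{Proof of Theorem~\ref{sharp}}

The idea is to keep the clusters balanced. Call two distinct points $x,y$ \emph{twins} if $d(x,z)=d(y,z)$ for all $z\in X$, and group the points into classes of mutual twins. If there are at least $k$ classes and they all have the same size, take them as \emph{blocks}. Otherwise, take single points as blocks. In both cases there are at least $k$ blocks, all of equal size.

The \emph{profile} of a block is the nondecreasing list of its dissimilarities to the other blocks. Sort the blocks lexicographically by profile, breaking ties by first appearance in a fixed listing of $X$. Cut the sorted sequence into $k$ consecutive runs whose lengths differ by at most one, with longer runs first. These runs are the clusters of $\G(X,d,k)$.

\paragraph{The three-body rule.}
For $n=3$ and $k=2$ the blocks are single points. The two points of a strictly closest pair have the smallest profiles, so they form the first run.

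\paragraph{Replication invariance.}
Let $(X,d)$ be tie-free, so that its blocks are single points. In a replication, each block consists of a point and its replicas, and its profile is unchanged. If $|X|\ge3$, any two points $x\neq y$ have different profiles, because for a third point $z$ the value $d(x,z)$ occurs in the profile of $x$ and not in that of $y$. Hence the order of the blocks is unchanged, and so are the runs. If $|X|\le2$, then $k\in\{1,|X|\}$ and the order is irrelevant.

The order is also unchanged on any data set without twins, provided that replicas are listed after the originals. So the same $\G$ applies if Definition~\ref{rep} is instead restricted to such replications.

\paragraph{The distance bound.}
Let $C$ and $C'$ be two outputs of $\G$ for the same $X$ and $k$. For $k=2$ the bound is~\eqref{count}, so assume $k\ne2$. Put
\[
p=\sum_i\frac{|C_i|^2}{n^2},\qquad
p'=\sum_j\frac{|C'_j|^2}{n^2},\qquad
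q=\sum_{i,j}\frac{|C_i\cap C'_j|^2}{n^2}.
\]
Counting ordered pairs gives $\Delta(C,C')=\frac{n}{n-1}(p+p'-2q)$. Each cluster of one clustering is divided into at most $k$ parts by the other, so the Cauchy--Schwarz inequality gives $q\ge p/k$ and $q\ge p'/k$.

By construction, the shares $w_i=|C_i|/n$ lie in $[u,2u]$, where $u$ is the smallest of them. Summing the inequalities $(w_i-u)(2u-w_i)\ge0$ over $i$ yields
\[
p\le 3u-2ku^2=\frac{9}{8k}-2k\Bigl(u-\frac{3}{4k}\Bigr)^2\le\frac{9}{8k},
\]
and likewise $p'\le 9/(8k)$. Therefore
\[
p+p'-2q\le\Bigl(1-\frac1k\Bigr)(p+p')\le\frac{9(k-1)}{4k^2}\le\frac12 .
\]
The last inequality is equivalent to $(2k-3)(k-3)\ge0$, which holds for every positive integer $k\ne2$. \qed

\end{document}
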